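# The memory cost of sampled-data control of linear fractional-order systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits a digital controller must store to keep a linear Caputo system of order $\alpha\in(0,1)$ within bounded state and input constraints. The full state is sampled, the input is held, and an unmeasured disturbance ranges over a bounded convex set. The problem is assumed feasible with margin $\epsilon$ when memory is unlimited. Since the fractional kernel can be approximated by $O(\log^2(1/\epsilon))$ exponentials, one may expect polylogarithmic memory to suffice. We show that it does not. For every $\alpha$ there is a stable time-invariant plant with polyhedral constraints for which every controller needs $\Omega(\epsilon^{-(1-\alpha)/10})$ bits. Conversely, $O(\epsilon^{-1/\alpha}\log(1/\epsilon))$ bits always suffice. If the disturbance and constraint sets may vary with time, no exponent smaller than $1/\alpha$ is valid in all dimensions.

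**Keywords:** Sampled-data control, Fractional-order systems, State constraints, Finite-memory controllers

## 1 Introduction

### 1.1 Motivation & background

The future of a fractional-order system depends on its whole past, whereas a digital controller has finite storage. Every implementation must therefore discard information, and under hard constraints it matters what is discarded.

Two approaches are common. The first is the short-memory principle, which keeps a window of recent values [2]. For discrete-time models it underlies predictive controllers [3], finite-dimensional stabilizers [4] and safety certificates [5]. The second replaces the fractional kernel by a sum of exponentials [6, 7]. It is far more economical as a model, since accuracy $\epsilon$ takes only $\Theta(\log^2(1/\epsilon))$ modes. Darrow [8] recently found the sharp constant for uniform approximation, and Song [9] proved the same order for forecasting with linear state-space models.

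These results do not say how much memory a sampled-data *controller* needs. Sopasakis [1] showed how to enforce continuous-time state constraints under a zero-order hold, over a finite horizon and without disturbances. The constraints in that formulation involve the entire input history, and the design of predictive controllers is left as future work. For integer-order systems the sampled state is enough, and a feasible problem is solved by static feedback [10]. For fractional-order systems, the natural plan is to compress the history with a few exponential modes and to act on the compressed state.

We show that this plan can fail, however the control action is computed. Consider linear plants with bounded data and convex disturbance sets, and suppose that the constraints can be met with margin $\epsilon$ using unlimited memory.

- A rounded window of $O(\epsilon^{-1/\alpha})$ samples and inputs always suffices (Theorem 1).
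- For a fixed stable time-invariant plant with polyhedral constraints, every controller needs $\Omega(\epsilon^{-(1-\alpha)/10})$ bits (Theorem 2). At the same accuracy, the free response of that plant carries only $O(\log^3(1/\epsilon))$ bits.
- With time-varying disturbance and constraint sets, and in sufficiently high dimension, the required exponent is arbitrarily close to $1/\alpha$ (Theorem 3). In this class the short-memory principle has the optimal exponent.

The lower bounds hold for nonlinear, discontinuous and time-varying controllers. They come from the nonsmooth term $\tau^\alpha$ of the step response, which is isolated in [1]. A disturbance acting for a time $\delta$ just before a sampling instant moves that sample by about $\delta^\alpha$, but moves later samples by only $O(\delta)$. For $\alpha<1$ it therefore acts as measurement noise, and a plant whose full state is sampled is in effect partially observed.

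It is classical that partial observation leads to set-valued state estimates [11] and to an exponential blow-up in finite games [12]. Here this cost arises from exact samples of a linear plant. The upper bound uses window abstractions in the spirit of Moor and Raisch [13], together with a partition of unity that joins locally consistent trajectories.

### 1.2 Notation and preliminaries

Vector norms are Euclidean, $\mathcal B_\epsilon$ is the closed ball of radius $\epsilon$, $\oplus$ is the Minkowski sum and $*$ is convolution. We write $a\wedge b=\min\{a,b\}$ and $(a)_+=\max\{a,0\}$. The letters $c,C$ denote positive constants that are independent of $\epsilon$ and may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

Throughout, $\alpha\in(0,1)$ is fixed and $0<\epsilon\le1/2$. The sampling period is the unit of time, since changing that unit only rescales the data.

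## 2 Fractional-order systems

For a locally bounded measurable $v$ that vanishes near $-\infty$, we write $\mathrm D^\alpha x=v$ if
$$x(t)=\mathrm I^\alpha v(t):=\frac1{\Gamma(\alpha)}\int_{-\infty}^t(t-s)^{\alpha-1}v(s)\,\mathrm ds .$$
For signals that start at $t=0$, this is the integral form of the Caputo equation with $x(0)=0$.

Let $\kappa(r)=\alpha r^{-1-\alpha}/\Gamma(1-\alpha)$. A Lipschitz function that vanishes near $-\infty$ satisfies Marchaud's formula [15],
$$\mathrm D^\alpha x(t)=\int_0^\infty\big(x(t)-x(t-r)\big)\kappa(r)\,\mathrm dr.\tag{1}$$
Direct integration gives
$$\int_0^\infty(1\wedge r/T)\,\kappa(r)\,\mathrm dr=\frac{T^{-\alpha}}{\Gamma(2-\alpha)}\le2T^{-\alpha}.\tag{2}$$
We also need the following known product rule.

**Proposition 1 (Product rule).** *If $\mathrm D^\alpha x=v$ and $\chi$ is a scalar Lipschitz function, then*
$$\mathrm D^\alpha(\chi x)(t)=\chi(t)v(t)+\int_{-\infty}^t\big(\chi(t)-\chi(s)\big)\kappa(t-s)x(s)\,\mathrm ds.\tag{3}$$

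*Proof.* Let $k(t)=t^{-\alpha}/\Gamma(1-\alpha)$ for $t>0$. Then $k'=-\kappa$ and $(k*x)'=v$. We have
$$k*(\chi x)(t)=\chi(t)(k*x)(t)-\int_{-\infty}^t\big(\chi(t)-\chi(s)\big)k(t-s)x(s)\,\mathrm ds .$$
The last integrand vanishes as $t\downarrow s$, and its $t$-derivative is $O((t-s)^{-\alpha})$. By Fubini's theorem, $k*(\chi x)$ is absolutely continuous and we may differentiate under the integral. The two terms containing $\chi'$ cancel, which leaves the right-hand side of (3). Applying $\mathrm I^\alpha$ proves the claim. ∎

For $a>0$, the solution of $\mathrm D^\alpha x=-ax+w$ is $\Phi_a*w$, which we call the *response* to $w$. The kernel has Laplace transform $1/(s^\alpha+a)$ and is given by [14]
$$\Phi_a(t)=t^{\alpha-1}E_{\alpha,\alpha}(-at^\alpha)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{e^{-\rho t}\rho^\alpha\,\mathrm d\rho}{\rho^{2\alpha}+2a\rho^\alpha\cos\pi\alpha+a^2},\tag{4}$$
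where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. It is positive and decreasing, and has integral $1/a$. It is bounded by $t^{\alpha-1}/\Gamma(\alpha)$ and asymptotic to that function as $t\downarrow0$. Watson's lemma gives the termwise differentiable expansion
$$\Phi_a(t)\sim\sum_{j\ge1}\frac{(-1)^j\,t^{-1-j\alpha}}{a^{j+1}\,\Gamma(-j\alpha)},\qquad t\to\infty,\tag{5}$$
whose first term is $\kappa(t)/a^2$. We put $\Phi=\Phi_1$, so that $\Phi_a\asymp\Phi$ on $(0,\infty)$. For $a=1$, the response to a unit input held on $[0,1)$ is
$$G(t)=\int_{(t-1)_+}^{(t)_+}\Phi(r)\,\mathrm dr .$$

A *problem* $\mathcal P=(A,B,\mathcal W,\mathcal X,\mathcal U)$ consists of the plant
$$\mathrm D^\alpha x(t)=Ax(t)+Bu_k+w(t),\qquad t\in[k,k+1),\quad x(0)=0,\tag{6}$$
disturbance sets $\mathcal W(t)\subseteq\mathbb R^n$, constraint sets $\mathcal X(t)\subseteq\mathbb R^n$ and an input set $\mathcal U\subseteq\mathbb R^m$. Disturbances are measurable. The problem is *$\Lambda$-bounded* if $\|A\|,\|B\|\le\Lambda$ and all these sets lie in $\mathcal B_\Lambda$.

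A *controller* has a set $\mathcal S$ of internal states, an initial state $\sigma_{-1}$ and arbitrary maps $F_k:\mathcal S\times\mathbb R^n\to\mathcal S\times\mathcal U$. It acts by
$$(\sigma_k,u_k)=F_k(\sigma_{k-1},x(k)),$$
and it uses $\log_2|\mathcal S|$ bits. Thus the clock, the exact current sample and all computation are free.

A controller *solves* $\mathcal P$ if $x(t)\in\mathcal X(t)$ for all $t\ge0$ and all disturbances with $w(t)\in\mathcal W(t)$. We denote by $\operatorname{mem}(\mathcal P)$ the least number of bits of such a controller.

The problem is *feasible with margin $\epsilon$* if some policy $u_k=\pi_k(x(0),\dots,x(k))\in\mathcal U$ achieves
$$x(t)+\mathcal B_\epsilon\subseteq\mathcal X(t),\qquad t\ge0,$$
for all disturbances with $w(t)\in\mathcal W(t)\oplus\mathcal B_\epsilon$. Our goal is to bound $\operatorname{mem}(\mathcal P)$ for such problems.

## 3 Memory requirements

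### 3.1 Finite windows

The samples in a window determine neither the trajectory between them nor the earlier history. Convexity of the disturbance sets compensates for this.

**Theorem 1 (Sufficient memory).** *Let $\mathcal P$ be $\Lambda$-bounded and feasible with margin $\epsilon$, and let each $\mathcal W(t)$ be convex. Then*
$$\operatorname{mem}(\mathcal P)\le C(n+m)\,\epsilon^{-1/\alpha}\log(1/\epsilon),$$
*where $C$ depends only on $\alpha$ and $\Lambda$. If $\mathcal W$ and $\mathcal X$ are constant, the controller can be taken time-invariant.*

*Proof.* Let $T=\lceil(8\Lambda/\epsilon)^{1/\alpha}\rceil$ and $\eta=\epsilon/(8+6\Lambda)$. Round states and inputs to fixed $\eta$-nets of $\mathcal B_\Lambda$ that contain the origin. These can be chosen with at most $(1+2\Lambda/\eta)^n$ and $(1+2\Lambda/\eta)^m$ points.

A *run* of length $k$ is a solution of (6) on $[0,k]$ with inputs in $\mathcal U$ and $w(t)\in\mathcal W(t)$. It is *safe* if it satisfies the state constraints. Its *window* is the list of rounded samples $x(j)$, $(k-2T)_+\le j\le k$, and rounded inputs $u_j$, $(k-2T)_+\le j<k$. If the sets depend on time, the window is also labelled with $k$. Two runs with the same window therefore have equal lengths, unless the sets are constant and both lengths are at least $2T$.

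Let $\pi$ be a policy with margin $\epsilon$. A *play* is a sequence of net points $y_0=0,\dots,y_k$, with inputs $u_j=\pi_j(y_0,\dots,y_j)$, whose window at every time $j\le k$ is the window of some safe run.

*Claim.* If a safe run has the same window as a play of length $k$, then it stays safe for one more period under the input $u_k$ of that play, for every admissible disturbance.

To prove this, let $x^0$ be the continued run, shifted so that its last period is $[k,k+1]$, and put $k_0=k$. For $j\ge1$ let $k_j=k-(j-1)T$. Let $x^j$ be a safe run whose window is that of the play at time $k_j$, shifted to end at $k_j$. Take $x^j=0$ if $k_j\le0$.

Let $\chi_j$ be the hat function with centre $k-jT$ and half-width $T$, except that $\chi_0=1$ on $[k,\infty)$. These functions sum to one, and
$$\sum_j|\chi_j(t)-\chi_j(s)|\le2\big(1\wedge|t-s|/T\big).$$
Each product $\chi_jx^j$ vanishes for $t\le0$, because either $x^j$ is unshifted or $k_j\ge2T$. On the part of the support of $\chi_j$ in $[0,k]$, the samples of $x^j$ are within $\eta$ of those of the play, and its inputs are within $2\eta$.

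Define $z=\sum_j\chi_jx^j+e$. Here $e$ is linear between integers, zero for $t\le0$, constant after $k$, and chosen so that $z(i)=y_i$ for $0\le i\le k$. Then $\|e\|\le\eta$, and $\|\mathrm D^\alpha e\|\le4\eta$ by (1) and (2).

Apply (3) to each product. The integral involves $x^j(s)$ only for $s<k_j$, where $\|x^j(s)\|\le\Lambda$. Hence, on $[0,k+1]$,
$$\mathrm D^\alpha z=Az+Bu+\sum_j\chi_jw^j+d,\qquad\|d\|\le4\Lambda T^{-\alpha}+(4+3\Lambda)\eta\le\epsilon,$$
where $u$ is the input of the play and $w^j$ is the disturbance of $x^j$. By convexity, $\sum_j\chi_j(t)w^j(t)\in\mathcal W(t)$. Thus $z$ is a closed-loop trajectory under $\pi$, and $z(t)+\mathcal B_\epsilon\subseteq\mathcal X(t)$. Since $x^0=z-e$ on $[k,k+1]$, the claim follows.

For each window that ends some play, fix one such play. The controller maintains the window of the actual run and applies the next input of the corresponding play. By the claim, the run stays safe, so its new window ends an extension of that play. Induction shows that the controller solves $\mathcal P$. It stores at most $2T+1$ rounded samples and as many rounded inputs. ∎

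### 3.2 Forged samples

The lower bounds use two facts. The first is that short pulses can set the samples while hardly affecting later times. This is the step that fails for $\alpha=1$. We call the intervals $(k-\delta,k]$, $k\ge1$, *slots*.

**Lemma 1 (Forging).** *Let $a>0$, let $\delta>0$ be sufficiently small, and put $\omega=\int_0^\delta\Phi_a\asymp\delta^\alpha$.*

*(i) If $w$ is supported on the slots, then the slots before the $k$-th contribute at most $C\delta\sup|w|$ to $(\Phi_a*w)(k)$.*

*(ii) If $|y_k|\le Y$ for all $k\ge1$, there are numbers $c_k$ with $|c_k|\le2Y/\omega$ such that $w=\sum_kc_k\mathbf 1_{(k-\delta,k]}$ satisfies $(\Phi_a*w)(k)=y_k$ for all $k\geq 1$. Each $c_k$ is a linear function of $y_1,\dots,y_k$.*

*Proof.* Part (i) follows from
$$\sum_{j\ge1}\int_j^{j+\delta}\Phi_a\le\delta\sum_{j\ge1}\Phi_a(j)=C\delta .$$
Since $\alpha<1$, we have $C\delta\le\omega/2$ for small $\delta$. Define $\omega c_k$ as $y_k$ minus the contribution of the earlier slots. By induction, $\omega|c_k|\le Y+(\omega/2)(2Y/\omega)=2Y$. ∎

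The second fact is that the controller cannot store much information in the plant itself. It follows from the standard entropy estimate for analytic functions [16].

**Lemma 2 (Capacity of the plant).** *Let $a,\Lambda>0$ and $0<\eta\le1/2$. The free responses*
$$y(t)=\int_0^\infty\Phi_a(t+r)f(r)\,\mathrm dr,\qquad|f|\le\Lambda,$$
*can be divided into at most $\exp(C\log^3(1/\eta))$ classes, so that any two in the same class differ by at most $\eta$ on $\{0\}\cup[1,\infty)$.*

*Proof.* Since $|y(t)|\le Ct^{-\alpha}$, it suffices to consider $t=0$ and $O(\log(1/\eta))$ intervals $[2^j,2^{j+1}]$. By (4), $y$ is analytic and bounded by $\Lambda/a$ on $\operatorname{Re}t>0$.

Expand $y$ about the midpoint $t_j$ of such an interval, in powers of $(t-t_j)/t_j$. The coefficients are bounded by $\Lambda/a$, and the variable has modulus at most $1/3$ on the interval. It is therefore enough to record $O(\log(1/\eta))$ coefficients per interval, together with $y(0)$, each to $O(\log(1/\eta))$ bits. ∎

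**Proposition 2 (Confused histories).** *Fix a diagonal $A$ with negative diagonal entries, a matrix $B$, a bounded set $\mathcal U$ and $\Lambda>0$. Let $K$ be a positive integer. For each word $\xi\in\{0,1\}^N$, let $\bar w^\xi$ be a disturbance on $[0,K]$ bounded by $\Lambda$.*

*If a controller has fewer than $N-C\log^3(1/\epsilon)$ bits, there are words $\xi\ne\xi'$ and a disturbance $d$ with $\|d\|\le\epsilon$ for which the following holds. Whenever $\bar w^\xi$ and $\bar w^{\xi'}$ are continued beyond $K$ in the same way, the closed-loop states under $\bar w^\xi$ and $\bar w^{\xi'}+d$ agree at every integer $k>K$. The constant $C$ does not depend on $K$ or $N$.*

*Proof.* Each word determines $\sigma_K$ and $u_0,\dots,u_K$. These inputs and $\bar w^\xi|_{[0,K]}$ produce a free response on $[K+1,\infty)$. Apply Lemma 2 to each coordinate with $\eta=c\epsilon$. By counting, two words have the same $\sigma_K$ and the same classes.

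Use Lemma 1(ii), with a fixed $\delta$, to obtain a disturbance $d$ that vanishes on $[0,K]$ and cancels the difference of the two free responses at every integer $k>K$. If $c$ is small, then $\|d\|\le\epsilon$. By induction on $k>K$, the two closed loops have the same samples, internal states and inputs. ∎

We call a disturbance *invisible before* an integer $K_*$ if its response vanishes at all integers $k<K_*$. Adding such a disturbance to a closed loop leaves $u_0,\dots,u_{K_*-1}$ unchanged. On $[0,K_*]$ it therefore simply adds its response to the state.

### 3.3 A time-invariant lower bound

We shall construct a plant in which a disturbance pulse imposes a sharp requirement on the input at one later time only, and in which the samples do not reveal that time in advance. The time is selected by a notch in an impulse response.

**Lemma 3 (Notches).** *There is $T_0\ge1$ with the following property. For each $\theta\ge T_0+1$, some linear combination $g_\theta$ of $\Phi_1,\dots,\Phi_5$, with coefficients $O(\theta^6)$, satisfies*
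$$g_\theta(r)\ge\big(1\wedge(r-\theta)^2\big)\Phi(r)\quad\text{for }r\ge T_0,$$
$$g_\theta(r)\le C(r-\theta)^2\Phi(r)\quad\text{for }|r-\theta|\le1 .$$

*Proof.* Two consecutive multiples of $\alpha$ cannot both be integers. We may therefore choose $2\le j_1<j_2\le5$ with $j_1\alpha,j_2\alpha\notin\mathbb Z$. Put $\beta_i=(j_i-1)\alpha$.

The matrix $(a^{-j-1})_{a,j=1}^5$ is invertible. By (5), there are combinations $f_1,f_2$ of $\Phi_1,\dots,\Phi_5$ such that $p_i=f_i/\Phi$ has a termwise differentiable expansion with leading term $t^{-\beta_i}$. Let $\ell=p_2'/p_1'$. If $T_0$ is large, then for $t\ge T_0$,
$$-p_1'(t)\asymp t^{-\beta_1-1},\qquad-\ell'(t)\asymp t^{\beta_1-\beta_2-1}.$$
Consider the function
$$p_2(r)-p_2(\theta)-\ell(\theta)\big(p_1(r)-p_1(\theta)\big)=\int_\theta^r\big(\ell(t)-\ell(\theta)\big)p_1'(t)\,\mathrm dt .$$
It decreases on $[T_0,\theta]$ and increases on $[\theta,\infty)$. For $|r-\theta|\le1$ it is comparable to $\theta^{-\beta_2-2}(r-\theta)^2$. Multiplying it by $C\theta^{\beta_2+2}\Phi(r)$ gives $g_\theta$. The bound on the coefficients follows from $\beta_2<4$. ∎

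**Theorem 2 (Polynomial memory is necessary).** *For every $\alpha\in(0,1)$ there are a diagonal matrix $A$ of size $\lceil1/\alpha\rceil+13$ with negative diagonal entries, a single-input matrix $B$, a compact convex set $\mathcal W$, a compact interval $\mathcal U$, a polytope $\{x:Hx\le b\}$ and a constant $C_0$ with the following property. The time-invariant problems*
$$\mathcal P_\epsilon=\big(A,\ B,\ \mathcal W\oplus\mathcal B_\epsilon,\ \{x:Hx\le b+C_0\epsilon\mathbf 1\},\ \mathcal U\big)$$
*are feasible with margin $\epsilon$, and for all sufficiently small $\epsilon$,*
$$\operatorname{mem}(\mathcal P_\epsilon)\ge c\,\epsilon^{-(1-\alpha)/10}.$$

*Proof.* **Step 1: the plant.** Let $\vartheta\in(0,1]$ be the infimum of $\Gamma(\alpha)r^{1-\alpha}\Phi(r)$ over $(0,T_0]$. Put $a_j=j$ for $j\le5$ and $a_6=\sqrt{\vartheta/3}$. Define
$$f_*=\Phi-\tfrac\vartheta2\Phi_{a_6},\qquad\nu=(f_*)_+,\qquad b_0=\int_0^\infty\nu .$$
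Then $\nu\le\Phi$ everywhere and $\nu\ge\Phi/2$ on $(0,T_0]$. By (5), $\nu$ vanishes beyond some time $T_1$. For $z\in\mathbb R^6$ write $\varphi[z]=\sum_jz_j\Phi_{a_j}$. The $a_j$ are distinct, so $\varphi[z]$ determines $z$.

Let $q=\lceil1/\alpha\rceil$. The plant is
$$\begin{aligned}\mathrm D^\alpha p&=-p+u,\\ \mathrm D^\alpha v_j&=-jv_j+w^0,&&j=1,\dots,q,\\ \mathrm D^\alpha x_j^\pm&=-a_jx_j^\pm+w_j^\pm,&&j=1,\dots,6.\end{aligned}$$
We identify a disturbance value with the triple $(w^0,w^-,w^+)$. With $y^\pm=\sum_jx_j^\pm$, the constraints are
$$y^--b_0\le p\le y^++b_0,\tag{7}$$
together with a large bounding box.

**Step 2: a policy with unlimited memory.** By partial fractions,
$$\psi:=\Phi_1*\dots*\Phi_q=\sum_j\gamma_j\Phi_j$$
for some numbers $\gamma_j$. Hence $v:=\sum_j\gamma_jv_j=\psi*w^0$. The function $\psi$ is positive on $(0,\infty)$, and it is bounded because $q\alpha\ge1$. We set $\psi=0$ on $(-\infty,0]$. Consider the policy
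$$u_k=\sum_{l\ge0}4^{-l(1+\alpha)}\big(v(k-4^l)-v(k-4^l-4)\big).\tag{8}$$
It gives $p(t)=\int_0^tU(t,s)w^0(s)\,\mathrm ds$, where
$$U(t,s)=\sum_{l\ge0}4^{-l(1+\alpha)}D(t-4^l,s),$$
$$D(t,s)=R(t,s)-R(t-4,s),\qquad R(t,s)=\sum_{k\in\mathbb Z}\psi(k-s)G(t-k).$$

Write $r=t-s$. Then
$$D=0\ \text{ if }r\le0,\qquad D\ge c\ \text{ if }2\le r\le4,\qquad|D|\le C(1+r)^{-2-\alpha}\ \text{ if }r>0.\tag{9}$$
The first property is immediate. For the second, $R(t-4,s)=0$, and some integer $k$ has $k-s\in[\frac12,\frac32]$ and $t-k\in[\frac12,\frac72]$.

For the third, note that $\psi$ and $G$ are bounded and $O(r^{-1-\alpha})$, and that their unit differences are $O(r^{-2-\alpha})$. Split the sum
$$R(t,s)-R(t-1,s)=\sum_k\psi(k-s)\big(G(t-k)-G(t-k-1)\big)$$
at $k-s=r/2$. The first part is $O(r^{-2-\alpha})$. Summation by parts gives the same bound for the second part, with a boundary term $O(r^{-2-2\alpha})$. Adding four such differences proves (9).

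It follows that
$$|U(t,s)|\le E(r):=C_1\sum_{4^l<r}4^{-l(1+\alpha)}(1+r-4^l)^{-2-\alpha}\le C_2\Phi(r).\tag{10}$$
Indeed, $E(r)=0$ for $r\le1$. For $r>1$, the terms with $4^l\le r/2$ sum to $O(r^{-2-\alpha})$, and there is at most one other term, which is $O(r^{-1-\alpha})$.

Define $\mathcal W$ as the set of triples with all entries in $[-1,1]$ such that, for all $t>s\ge0$ and $r=t-s$,
$$\varphi[w^-](r)-\nu(r)\le w^0U(t,s)\le\varphi[w^+](r)+\nu(r).\tag{11}$$
This set is compact and convex, and it contains the origin. Integrating (11) over $s$ shows that the policy (8) satisfies (7) at all times.

The policy does not affect $v$, and all kernels are integrable. Hence all signals are bounded, and an additional disturbance of size $2\epsilon$ changes them by $O(\epsilon)$. If the box, $\mathcal U$ and $C_0$ are large enough, $\mathcal P_\epsilon$ is feasible with margin $\epsilon$.

**Step 3: three kinds of admissible values.** Let $M\ge4$ be an integer to be fixed in Step 4. The constants $c,C$ below do not depend on $M$, and $\epsilon$ is taken small after $M$ is fixed. Let $T$ be the largest power of $4$ not exceeding $\epsilon^{-(1-\alpha)/10}$, and put
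$$N=\lfloor T/(4M)\rfloor,\qquad\mu=T^{-1-\alpha},\qquad\eta=\epsilon^\alpha T^{-7}.$$

*Forging values.* Let $w^{\rm f}$ have $w^0=0$ and $\varphi[w^\pm]=\pm\Phi/2$. Since $\Phi_{a_j}\le C\Phi$, every triple with $w^0=0$ that is sufficiently close to $w^{\rm f}$ belongs to $\mathcal W$.

*The closing value.* Let $w^{\rm c}$ have $w^0=0$ and $\varphi[w^\pm]=\mp f_*$. It belongs to $\mathcal W$ because $f_*\le\nu$.

*Writing values.* Fix $i\in\{1,\dots,N\}$. Define the deadline $K_i=iM+T+3$, and for $j=1,\dots,N$ let
$$\theta_j=K_i-jM,\qquad\lambda_j=\sup_{|r-\theta_j|\le1}\frac{E(r)}{\Phi(r)}\le C_2 .$$
If $|r-\theta_j|\le1$, then $r\in[3T/4,2T]$ and $\Phi(r)\asymp\mu$. The terms of (10) with $4^l<T$ sum to $O(\mu/T)$. The term with $4^l=T$ is absent for $j>i$, and is $O(\mu((i-j)M)^{-2})$ for $j<i$. Therefore
$$\sum_{j\ne i}\lambda_j\le C(N/T+M^{-2})\le C/M.\tag{12}$$
If $|r-\theta_i|\le1$, then $r-T\in[2,4]$. So (9) gives $U(t,s)\ge c_1\Phi(r)$ there, for some $c_1>0$.

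Put $C_3=C_2+c_1$. Let $w^{(j)}$ have $w^0=\eta$ and
$$\varphi[w^+]=\eta(\lambda_j\Phi+C_3g_{\theta_j}),\qquad\varphi[w^-]=\begin{cases}-\varphi[w^+],&j\ne i,\\ \eta(c_1\Phi-C_3g_{\theta_i}),&j=i.\end{cases}$$
Its entries are $O(\eta T^6)=O(\epsilon^\alpha/T)$. It satisfies (11) in each of the following ranges.

- For $|r-\theta_j|\le1$, use $g_{\theta_j}\ge0$ and the definitions of $\lambda_j$ and $c_1$.
- For all other $r\ge T_0$, use $g_{\theta_j}\ge\Phi$ and (10).
- For $r<T_0$, we have $\nu\ge\Phi/2$, while the other terms of (11) are $O(\eta T^6\Phi)$.

Hence $w^{(j)}\in\mathcal W$.

**Step 4: two incompatible runs.** Let $K=T/2$, and use slots of length $\delta=\epsilon$. For $\xi\in\{0,1\}^N$, define $\bar w^\xi$ on $[0,K]$ to be $w^{\rm f}$ on the slots, $(\eta,0,0)$ on $(jM,jM+1/T]$ whenever $\xi_j=1$, and zero elsewhere. This disturbance does not depend on $i$, and it need not be admissible.

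Suppose that a controller with fewer than $N-C\log^3(1/\epsilon)$ bits solves $\mathcal P_\epsilon$. Take $\xi,\xi'$ and $d$ from Proposition 2, and choose $i$ with $\xi_i\ne\xi_i'$. Continue both disturbances on $(K,K_i]$ in the same way. Use $w^{\rm f}$ on the slots with $k<K_i$. At other times $s$, use $w^{\rm c}$ if $f_*(K_i-s)>0$, and zero otherwise. Note that $K_i-K>T_1$ for small $\epsilon$.

Now modify each of the two disturbances. First replace every pulse $(\eta,0,0)$ by the corresponding value $w^{(j)}$. This changes only the states $x^\pm$, and changes them by $O(\epsilon^\alpha/T)$. Then use Lemma 1(ii) to cancel this change at all samples $k<K_i$. The corrections to $w^\pm$ on the slots are $O(1/T)$, so they produce forging values.

The modified disturbances take values in $\mathcal W$, and the modifications are invisible before $K_i$ and do not enter the equation for $p$. Add $d$ to the second disturbance. We obtain two admissible runs of $\mathcal P_\epsilon$ with the same value of $p(K_i)$.

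It remains to evaluate $y^\pm(K_i)$. The slots and $d$ contribute $O(\epsilon)$, by Lemma 1(i) and the integrability of the kernels. The closing value contributes $\mp b_0+O(\epsilon)$, where the error accounts for the omitted slots. By Lemma 3, a pulse $j\ne i$ contributes at most
$$C\frac{\eta\mu}{T}(\lambda_j+T^{-2})$$
in absolute value. The pulse $i$, if present, contributes at least $c\eta\mu/T$ to $y^-$.

By (12), the run whose $i$-th bit is $1$ satisfies
$$y^-(K_i)-b_0\ge\frac{\eta\mu}{T}\Big(c-\frac CM\Big)-C\epsilon .$$
The run whose $i$-th bit is $0$ satisfies
$$y^+(K_i)+b_0\le\frac{\eta\mu}{T}\,\frac CM+C\epsilon .$$
Fix $M$ so large that $2C/M\le c/2$. Both runs obey (7) up to $C_0\epsilon$ with the same $p(K_i)$, so $\eta\mu/T\le C\epsilon$. On the other hand, $\epsilon^{\alpha-1}\ge T^{10}$ gives
$$\eta\mu/T=\epsilon^\alpha T^{-9-\alpha}\ge\epsilon\,T^{1-\alpha}.$$
This is a contradiction for small $\epsilon$. Hence
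$$\operatorname{mem}(\mathcal P_\epsilon)\ge N-C\log^3(1/\epsilon),$$
and $N\asymp\epsilon^{-(1-\alpha)/10}$ completes the proof. ∎

**Remark 1 (Reduced-order controllers).** A controller with polylogarithmically many registers of polylogarithmic word length cannot solve $\mathcal P_\epsilon$ for small $\epsilon$. This includes any predictive controller that stores, at such precision, only the state of an $O(\log^2(1/\epsilon))$-mode approximation. Lemma 2 shows that the difficulty is not in describing the condition of the plant. The controller must distinguish the many *sets* of conditions that are compatible with different sample histories.

### 3.4 Tightness of the exponent

When the sets may vary with time, the simplest stable plant comes arbitrarily close to the exponent of Theorem 1.

**Theorem 3 (Optimality of the short-memory exponent).** *For every $\beta<1/\alpha$ there is a dimension $n$ with the following property. For all sufficiently small $\epsilon$, there is a $3$-bounded problem $\mathcal P$ for the plant*
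$$\mathrm D^\alpha x=-x+u+w,\qquad x\in\mathbb R^n,$$
*with compact convex sets $\mathcal W(t)$, $\mathcal X(t)$ and $\mathcal U$, that is feasible with margin $\epsilon$ and satisfies $\operatorname{mem}(\mathcal P)\ge\epsilon^{-\beta}$.*

*Proof.* **Step 1: the problem.** Choose a positive integer $J$ with
$$(J+2)(1-\alpha)\ge1,\qquad\frac J{1+\alpha(J+2)}>\beta,$$
and let $n=4J+2$. Put
$$M=\lfloor\epsilon^{-1/(1+\alpha(J+2))}\rfloor,\quad N=M^J,\quad T=M^{J+2},\quad\gamma=M^{-1/2}.$$
Use slots of length $\delta=1/T$, so that $\omega=\int_0^\delta\Phi\asymp T^{-\alpha}$. Then $\epsilon$, $\delta$ and $NM\,T^{-1-\alpha}$ are all $O(\gamma^2\omega)$.

A maximal packing of the sphere by antipodal pairs of caps gives at least $c\gamma^{-(n-1)/2}=cM^{J+1/4}$ unit vectors with
$$|e_i^\intercal e_j|\le1-3\gamma,\qquad i\ne j .$$
For small $\epsilon$ we may select $N$ of them. Define the writing times $k_i=3T+i$ and the reading times $K_i=3T+N+iM$, for $i=1,\dots,N$. Let $\rho\in(0,1/2]$ be a constant fixed in Step 3.

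Take $\mathcal U=\mathcal B_1$ and $\mathcal W(t)=\mathcal W_0(t)\oplus\mathcal B_\epsilon$, where
$$\mathcal W_0(t)=\begin{cases}\{w\in\mathcal B_1:|e_i^\intercal w|\le\rho(1-\gamma)\},&t\in(k_i-\delta,k_i],\\ \mathcal B_1,&t\le2T\text{ or }t\text{ in any other slot},\\ \{0\},&\text{otherwise.}\end{cases}$$
Take $\mathcal X(t)=\mathcal B_3$, with the additional constraints
$$|e_i^\intercal x(K_i)|\le\omega+\rho\omega(1-\gamma/2),\qquad i=1,\dots,N.\tag{13}$$

Let $z_0$ be the response to any disturbance supported on $[0,2T]$ and bounded by one. For $t\ge3T$, we have $\|z_0(t)\|\le C\omega$ and $\|z_0'(t)\|\le\Phi(T)$. Hence
$$z_0(t)=z_0(3T)+O(\gamma^2\omega),\qquad3T\le t\le K_N.\tag{14}$$

**Step 2: feasibility.** A policy with unlimited memory knows the samples of $z=x-\Phi*u$. Put $y_i=e_i^\intercal z(k_i)=O(\omega)$. For any disturbance in $\mathcal W_0(t)\oplus\mathcal B_{2\epsilon}$, Lemma 1(i) and (14) give
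$$|e_i^\intercal z(K_i)-y_i|\le\omega+\rho\omega(1-\gamma)+O(\gamma^2\omega).$$
The first two terms come from the slots ending at $K_i$ and $k_i$.

Apply $u_{K_i-1}=-y_ie_i/G(1)$, and zero input at all other times. The inputs preceding the $i$-th one contribute $O(\omega M^{-1-\alpha})$ at time $K_i$. Thus (13) holds with slack
$$\rho\gamma\omega/2-O(\gamma^2\omega)\ge\epsilon$$
when $\epsilon$ is small. The inputs lie in $\mathcal B_1$, and $\|x\|\le2+2\epsilon$. The problem is therefore feasible with margin $\epsilon$.

**Step 3: an invisible disturbance.** Let $\zeta(t)=\operatorname{dist}(t,\mathbb Z)$ on $[0,T]$, and $\zeta=0$ elsewhere. By (1) and (2), $\mathrm D^\alpha\zeta$ is bounded uniformly in $T$. For $t>T$ it equals $-F(t)$, where
$$F(t)=\int_0^T\kappa(t-s)\zeta(s)\,\mathrm ds .$$
On $[2T,4T]$ we have $F\asymp\omega$.

The response to $h_0=(\mathrm D^\alpha\zeta+\zeta)\mathbf 1_{[0,2T]}$ is
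$$\zeta+\Phi*(F\mathbf 1_{(2T,\infty)}).$$
It vanishes at all integers $k\le2T$, is $O(\omega)$ on $[2T,4T]$, and is at least $c\omega$ at $3T$. Multiply $h_0$ by a factor $O(\rho)$ so that its response $z_0$ satisfies
$$z_0(3T)=\rho\omega(1-\gamma/4).$$
Fix $\rho$ so small that, after this scaling, $|h_0|\le1$ and $|z_0|\le\omega/4$ on $[2T,4T]$.

Given $i$, use Lemma 1(ii) to cancel the samples $z_0(k)$ for $k<K_i$. The slot values $c_k$ vanish for $k\le2T$ and satisfy $|c_k|\le1/2$. By Lemma 1(i) and (14),
$$c_{k_j}=-\rho(1-\gamma/4)+O(\gamma^2),\qquad j=1,\dots,N.\tag{15}$$
Let $h$ consist of $h_0$, these slot values, and the value $1$ on the slot ending at $K_i$. It is invisible before $K_i$, and
$$(\Phi*h)(K_i)=\omega+\rho\omega(1-\gamma/4)+O(\gamma^2\omega).\tag{16}$$

**Step 4: two incompatible runs.** Index words by $\xi\in\{-1,1\}^N$. Let $\bar w^\xi$ equal $\xi_j\gamma\rho\,e_j$ on the slot ending at $k_j$, and zero elsewhere. Suppose that a controller has fewer than $N-C\log^3(1/\epsilon)$ bits. Apply Proposition 2 with $K=3T+N$, and choose $i$ with $\xi_i=-\xi_i'$.

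The disturbance $\bar w^\xi+\xi_ihe_i$ takes values in $\mathcal W_0(t)$. Its norm is at most one, so only the conditions on $e_j^\intercal w$ need checking. By (15), on the slot ending at $k_j$,
$$|e_j^\intercal w|\le\begin{cases}\rho(1-5\gamma/4)+O(\gamma^2),&j=i,\\ \rho\gamma+\rho(1-3\gamma)+O(\gamma^2),&j\ne i.\end{cases}$$
Both bounds are below $\rho(1-\gamma)$ for small $\epsilon$. In the same way, $\bar w^{\xi'}+\xi_i'he_i+d$ takes values in $\mathcal W(t)$.

Without the invisible terms, the two closed-loop states would agree at $K_i$. With them, the two values of $e_i^\intercal x(K_i)$ differ by twice the quantity in (16). This exceeds twice the bound in (13), so one of the runs violates the constraint. Therefore
$$\operatorname{mem}(\mathcal P)\ge N-C\log^3(1/\epsilon)\ge\epsilon^{-\beta}$$
for small $\epsilon$. ∎

## 4 Conclusions

For bounded linear fractional-order problems with convex disturbance sets, the worst-case memory needed to meet constraints from sampled measurements is polynomial in the inverse margin. This holds already for a stable time-invariant plant with polyhedral constraints, although its free response has a polylogarithmic description. The cause is the singular fractional kernel, which lets a short disturbance change a sample much more than it changes the future.

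When time-varying sets and arbitrary dimension are allowed, the optimal exponent is $1/\alpha$, and a finite window attains it up to a logarithmic factor. For time-invariant problems we have only placed the exponent between $(1-\alpha)/10$ and $1/\alpha$. The lower bounds are worst-case constructions, and the upper bound counts storage rather than computation. It remains to determine the time-invariant exponent, and to find conditions under which controllers based on a few exponential modes lose nothing.

## References

[1] P. Sopasakis. Sampled-data optimal control of linear fractional-order systems. arXiv:2609.12961, 2026.

[2] I. Podlubny. *Fractional Differential Equations*. Academic Press, 1999.

[3] P. Sopasakis and H. Sarimveis. Stabilising model predictive control for discrete-time fractional-order systems. *Automatica*, 75:24–31, 2017.

[4] A. Alessandretti, S. Pequito, G. J. Pappas and A. P. Aguiar. Finite-dimensional control of linear discrete-time fractional-order systems. arXiv:1906.06673, 2019.

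[5] X. Zhang, R.-A. Shiu, H. Jing, X. Xiao, P. Bogdan and Y. Nakahira. Safety certificates for systems with memory: Applications to fractional-order dynamics. arXiv:2612.50062.

[6] A. Oustaloup, F. Levron, B. Mathieu and F. M. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 47:25–39, 2000.

[7] G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.*, 28:131–149, 2010.

[8] D. Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.

[9] Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

[10] D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. *IEEE Trans. Automat. Control*, 17:604–613, 1972.

[11] J. S. Shamma and K.-Y. Tu. Set-valued observers and optimal disturbance rejection. *IEEE Trans. Automat. Control*, 44:253–264, 1999.

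[12] J. H. Reif. The complexity of two-player games of incomplete information. *J. Comput. System Sci.*, 29:274–301, 1984.

[13] T. Moor and J. Raisch. Supervisory control of hybrid systems within a behavioural framework. *Systems Control Lett.*, 38:157–166, 1999.

[14] R. Gorenflo and F. Mainardi. Fractional calculus: Integral and differential equations of fractional order. In *Fractals and Fractional Calculus in Continuum Mechanics*, pages 223–276. Springer, 1997.

[15] S. G. Samko, A. A. Kilbas and O. I. Marichev. *Fractional Integrals and Derivatives*. Gordon and Breach, 1993.

[16] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86, 1959.
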